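# Enforcement of Nonblockingness in Bounded Petri Nets With Minimax Basis Reachability Graphs: Tight Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the *minimax basis reachability graph* (minimax-BRG), introduced to verify nonblockingness of bounded Petri nets, can help to enforce it. All transitions are observable and the graph is part of the input. If all implicit transitions are uncontrollable, the existence of a nonblocking supervisor is PSPACE-complete. If a single implicit transition is controllable, it is EXPTIME-complete. Both lower bounds hold for 5-bounded nets whose minimax-BRG has at most 21 nodes. With many controllable implicit transitions, two nodes suffice for EXPTIME-hardness. For deadlock-free plants whose controllable transitions are exactly the explicit ones, the maximally permissive supervisor, when it exists, needs only the net, the graph and one bit per arc. For general plants, polynomial-size nonblocking supervisors cannot be guaranteed unless PSPACE = EXPTIME.

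*Index Terms:* Petri net, basis reachability graph, nonblocking supervisor, computational complexity.

## I. Introduction

In *supervisory control theory*, a supervisor disables controllable events so that the plant always remains able to complete a task [1]. This property is called *nonblockingness*. For an explicitly given automaton, a fixed-point computation yields the maximally permissive nonblocking supervisor in polynomial time [2].

Succinct models are harder. For composed automata, supervisor design is NP-hard [3], and several control and verification problems are PSPACE-complete [4], [5]. The related problem of fully observable nondeterministic planning is EXPTIME-complete [6], and [7] gives complexity-theoretic obstacles to small controllers in reactive synthesis. For Petri nets, the synthesis methods in [8], [9] work on the reachable state space.

The *basis reachability graph* (BRG) [10], [11] avoids enumerating that space. It records the firing of *explicit* transitions and describes the firing of *implicit* ones by linear constraints. Gu, Ma, Li and Giua [12] add maximal explanations to the BRG and obtain the minimax-BRG. With it, nonblockingness is verified by one integer program per node, a graph search and a deadlock test. Later work verifies nonblockingness on BRGs with restricted partitions [13], and uses BRGs to enforce liveness and deadlock-freeness [14].

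Sections VII and VIII of [12] propose *nonblockingness enforcement* (NB-E) as the next step, and suggest that a small minimax-BRG may yield a compact supervisor. The lower bounds cited above do not settle this question. They measure complexity in the size of the model, and so leave room for a synthesis method that is polynomial in the minimax-BRG.

We settle the question for bounded plants under full observation, with the graph supplied as input. There are three contributions:

- When the implicit transitions are uncontrollable, NB-E is in PSPACE. If, in addition, all explicit transitions are controllable and the plant is deadlock-free, the maximally permissive supervisor has polynomial size whenever it exists.
- Even when the controllable transitions are exactly the explicit ones, NB-E is PSPACE-hard for graphs with at most 21 nodes. If explicit transitions may be uncontrollable, polynomial-size maximally permissive supervisors for such graphs would imply PSPACE ⊆ P/poly.
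- One controllable implicit transition makes NB-E EXPTIME-complete, again with at most 21 nodes. Hence, unconditionally, no algorithm for NB-E is polynomial in the net and its minimax-BRG. With many controllable implicit transitions, this holds even for the two-node graph of the introductory example of [12].

Section II fixes the notation and Section III states the problem. Section IV proves the upper bounds. Sections V and VI construct the hard plants. Section VII discusses the results and Section VIII concludes.

## II. Preliminaries

### A. Petri Nets and Supervisors

Let $N=(P,T,Pre,Post)$ be a Petri net with incidence matrix $C=Post-Pre$ [15]. A *plant* is a triple $G=(N,M_0,\mathcal M_F)$. Its *final markings* $\mathcal M_F$ are given by one constraint $\mathbf w^T M\le k$ with integer coefficients. The reachability set is denoted by $R$. All plants in this paper are bounded. A marking is *dead* if it enables no transition.

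A set $T_c\subseteq T$ of transitions is *controllable*. A *supervisor* assigns to each firing sequence the controllable transitions that are permitted next. It is *nonblocking* if every closed-loop sequence has a possibly empty closed-loop continuation that ends in $\mathcal M_F$.

**Definition 1.** A set $W\subseteq R$ is *viable* if it is closed under uncontrollable firings and every marking in $W$ reaches $\mathcal M_F$ by a path inside $W$. The union of all viable sets, which is itself viable, is denoted by $W^*$. □

The markings visited under a nonblocking supervisor form a viable set. This gives the following classical fact.

**Proposition 1** [1], [2]. A nonblocking supervisor exists if and only if $M_0\in W^*$. In that case, permitting exactly the controllable firings that lead into $W^*$ gives the maximally permissive nonblocking supervisor. □

To measure supervisors, we realize them as sequential Boolean circuits. Such a circuit has initialized memory bits, updates them from the name of each fired transition, and computes the permitted set from them. Its *size* is the number of gates and memory bits. A program with a polynomial description, polynomial memory and polynomial time per event has polynomial size in this sense.

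### B. Minimax Basis Reachability Graph

A *basis partition* $\pi=(T_E,T_I)$ divides $T$ into explicit and implicit transitions so that the $T_I$-induced sub-net is acyclic. Its incidence matrix is $C_I$. We assume that each implicit transition has an input place, which in a bounded net excludes only isolated transitions. For $t\in T_E$, let

$$Y_I(M)=\{\mathbf y\in\mathbb N^{T_I}\mid M+C_I\mathbf y\ge \mathbf 0\},$$
$$Y(M,t)=\{\mathbf y\in\mathbb N^{T_I}\mid M+C_I\mathbf y\ge Pre(\cdot,t)\}.$$

The vectors in $Y(M,t)$ are the *explanations* of $t$ at $M$. The set of maximal elements of $Y_I(M)$ is denoted by $Y_{I,\max}(M)$.

**Definition 2** [12]. The *minimax-BRG* $\mathcal B_M$ is the smallest graph that contains the node $M_0$ and is closed under the following rule. For each node $M_b$, each $t\in T_E$ and each minimal or maximal $\mathbf y\in Y(M_b,t)$, there is an arc labeled $(t,\mathbf y)$ from $M_b$ to $M_b+C_I\mathbf y+C(\cdot,t)$. The classical BRG uses only the minimal explanations. □

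**Proposition 2** [10], [11], [15].

(a) If $M$ is a marking and $\mathbf y\in Y_I(M)$, the implicit transitions can fire from $M$ in topological order, each $u$ exactly $\mathbf y(u)$ times.

(b) Each reachable marking equals $M_b+C_I\mathbf y$ for some node $M_b$ of the BRG, hence of $\mathcal B_M$, and some $\mathbf y\in Y_I(M_b)$. □

Let $\omega$ bound the number of tokens produced by one implicit firing. In (a), the number of firings of $u$ is at most the number of tokens present when its turn begins. These firings multiply the token count by at most $1+\omega$. Thus all entries of $\mathbf y$ and of $M+C_I\mathbf y$ are at most

$$(1+\omega)^{|T_I|}\sum_{p\in P}M(p).\tag{1}$$

In particular, no infinite sequence of implicit transitions can fire.

## III. Minimax-BRG and Nonblockingness Enforcement

**Definition 3.** An instance of *NB-E* consists of a bounded plant, a set $T_c$, a basis partition and the corresponding minimax-BRG, with numbers written in binary. The question is whether a nonblocking supervisor exists. □

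A natural attempt is to delete the unsafe nodes of $\mathcal B_M$ and verify what remains. The next example shows that this fails.

**Example 1.** Write markings as sums of places, and let $M_0=p_1+p_4$. The implicit, uncontrollable transitions are

$$u:p_1\to p_2,\qquad v:p_2\to p_3,\qquad a:p_1+p_5\to 0.$$

The explicit, controllable transitions are $t:p_4\to p_5$ and $t':p_3+p_5\to p_1+p_4$. A marking is final if $M(p_2)+M(p_5)\ge2$.

The nodes of $\mathcal B_M$ are $M_0$, $p_1+p_5$ and $p_3+p_5$. The second must be avoided, since $a$ leads from it to a non-final deadlock. Neither of the other two reaches a final marking by implicit firings. Yet the supervisor that disables $t$ only at $M_0$ is nonblocking. It reaches $p_2+p_5$ through the explanation $u$, which is neither minimal nor maximal. □

A supervisor may therefore depend on the explanations that $\mathcal B_M$ omits. We first show what the graph still provides.

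## IV. Enforcing Nonblockingness With Uncontrollable Implicit Transitions

**Definition 4.** A reachable marking is *terminal* if it enables no implicit transition. Let $H$ be the set of terminal markings that are not dead, and let $\mathcal D_{\rm nf}$ be the set of reachable non-final dead markings. □

**Lemma 1.** Let $M_b$ be a node of $\mathcal B_M$ and $\mathbf y\in Y_I(M_b)$. The marking $M_b+C_I\mathbf y$ is terminal if and only if $\mathbf y\in Y_{I,\max}(M_b)$. If it belongs to $H$, then $\mathbf y$ labels an arc leaving $M_b$. Hence $|H|$ is at most the number of arcs, and $H$ can be listed in polynomial time.

*Proof:* If $Y_I(M_b)$ contains a larger vector $\mathbf y'$, then $\mathbf y'-\mathbf y$ can fire from $M_b+C_I\mathbf y$ by Proposition 2(a). Conversely, an enabled implicit transition gives a larger vector.

A marking in $H$ enables some $t\in T_E$. Its vector $\mathbf y$ then lies in $Y(M_b,t)\subseteq Y_I(M_b)$ and is maximal there. By Proposition 2(b), every element of $H$ arises in this way. ∎

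**Definition 5.** For $H'\subseteq H$, let $W(H')$ be the set of reachable markings from which no uncontrollable sequence, including the empty one, leads to $\mathcal D_{\rm nf}\cup(H\setminus H')$. The set $H'$ is *consistent* if each of its elements reaches $\mathcal M_F$ by a path inside $W(H')$. □

**Proposition 3.** Let $T_c\subseteq T_E$. If $H'$ is consistent, then $W(H')$ is viable. Moreover, $H^*=H\cap W^*$ is consistent and $W^*=W(H^*)$.

*Proof:* By definition, $W(H')$ is closed under uncontrollable firings. From any of its markings, fire implicit transitions until a terminal marking is reached. These firings are uncontrollable, so the path stays in $W(H')$. Its last marking is therefore either dead and final, or in $H'$. In the second case, consistency extends the path to $\mathcal M_F$.

The set $W^*$ is closed under uncontrollable firings and avoids $\mathcal D_{\rm nf}\cup(H\setminus H^*)$. Hence $W^*\subseteq W(H^*)$, which makes $H^*$ consistent. By the first part, $W(H^*)$ is viable, so it is contained in $W^*$. ∎

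**Theorem 1.** NB-E is in EXPTIME. Restricted to $T_c\subseteq T_E$, it is in PSPACE.

*Proof:* By Proposition 2(b) and (1), each reachable marking has polynomially many bits. In exponential time one can list $R$ and repeatedly delete the markings that violate Definition 1. This leaves $W^*$.

If $T_c\subseteq T_E$, a nonblocking supervisor exists exactly when $M_0\in W(H')$ for some consistent $H'$. By Lemma 1, the sets $H'$ can be enumerated in polynomial space. Membership of a reachable marking in $W(H')$ is a non-reachability question on markings of polynomial length, so it takes polynomial space by Savitch's theorem [16]. Consistency consists of $|H'|$ reachability questions that call this test as a subroutine. ∎

We now identify a case in which the compact supervisors suggested in [12] exist. Let $\nu=\sum_{M_b}|Y_{I,\max}(M_b)|$, where the sum ranges over the nodes of $\mathcal B_M$. This counts the vectors that the deadlock test of [12] examines in the worst case. For a deadlock-free plant, $\nu$ is at most the number of arcs, by Lemma 1.

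**Theorem 2.** Let $T_c=T_E$ and $M_0\in W^*$. The maximally permissive nonblocking supervisor is determined by the net, $\mathcal B_M$ and $\nu$ further bits. Its size is polynomial in the instance size and $\nu$.

*Proof:* Use one bit to declare $\mathbf y^*\in Y_{I,\max}(M_b)$ *bad at* $M_b$ if $M_b+C_I\mathbf y^*\notin W^*$. A reachable final dead marking forms a viable set by itself. So the terminal markings outside $W^*$ are exactly those in $\mathcal D_{\rm nf}\cup(H\setminus H^*)$.

The uncontrollable transitions are the implicit ones. Propositions 2(a) and 3 and Lemma 1 therefore give, for $\mathbf y\in Y_I(M_b)$,

$$M_b+C_I\mathbf y\in W^*\iff \text{no }\mathbf y^*\ge\mathbf y\text{ is bad at }M_b.\tag{2}$$

The supervisor stores a pair $(M_b,\mathbf y)$ that represents the current marking, initially $(M_0,\mathbf 0)$. An implicit firing increments one entry of $\mathbf y$.

If $t\in T_E$ is enabled, then $\mathbf y\in Y(M_b,t)$. Hence some arc from $M_b$ to a node $M_b'$ has a label $(t,\mathbf y')$ with $\mathbf y'\le\mathbf y$. The pair $(M_b',\mathbf y-\mathbf y')$ represents the marking after $t$. The supervisor permits $t$ if this pair passes test (2), and adopts the pair if $t$ fires. By (1), both the memory and the time per event are polynomial. ∎

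## V. Hard Plants With Small Minimax-BRGs

In this section we build plants whose minimal and maximal explanations are trivial, while the intermediate ones carry a computation.

### A. Source Problems

**Definition 6.** A *machine* is a formula $F(A,E,B)$ in conjunctive normal form, with one to three literals per clause, over three blocks of $n$ variables each. Its *positions* and its *labels* are the words in $\{0,1\}^n$. There is a *move* $x\xrightarrow{e}x'$ if $F(x,e,x')$ holds. A position is *flagged* if its first bit is 1.

A set $X$ of positions is *winning* if, for each unflagged $x\in X$ and each label $e$, there is a move $x\xrightarrow{e}x'$ with $x'\in X$. It is *perpetual* if it is nonempty and this condition holds for all $x\in X$. □

The next lemma collects standard encodings.

**Lemma 2.**

(a) It is PSPACE-hard to decide whether $0^n$ reaches a flagged position.

(b) For each language $\Lambda\in$ PSPACE and each $m$, there is a machine of size polynomial in $m$, with $n\ge m$, that has the following property. A word $w\in\{0,1\}^m$ lies in $\Lambda$ if and only if some path from $0^n$ with first label $w0^{n-m}$ reaches a flagged position.

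(c) It is EXPTIME-hard to decide whether $0^n$ lies in a winning set, even when the moves form no cycle.

(d) It is EXPTIME-hard to decide whether a perpetual set exists.

*Proof:* The moves may be described by any Boolean circuit. Indeed, following Tseitin [17], append one bit per gate to the positions and pad the labels. Let $F$ state that the new bits of $x'$ are the gate values and that the output is 1. The new bits of $x$ and $e$ are ignored. This preserves all the properties above.

For (b), positions encode configurations of a polynomial-space Turing machine, and the accepting ones are flagged. The move from $0^n$ loads the input from its label. Later moves ignore their labels. Fixing the input instead gives (a).

For (c), every language in EXPTIME is accepted by an alternating polynomial-space machine with binary branching that halts within exponentially many steps [18]. Encode its configurations in the same way, with a fixed input and a step counter that every move increases. One bit of the label selects the successor of a universal configuration. An existential configuration may move to either successor, and a rejecting one has no move. Then $0^n$ lies in a winning set exactly when the input is accepted.

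For (d), take a machine from (c) and replace the moves of each flagged position by a move to $0^n$ under every label. A winning set containing $0^n$ becomes perpetual. Conversely, a perpetual set is winning for the original machine. By acyclicity it contains a flagged position, and hence it contains $0^n$. ∎

### B. Construction of the Plants

Fix a machine. For each variable $z$, introduce implicit transitions $z^0$ and $z^1$, identified with its negative and positive literal. For a block $V$, let $L_V$ be the set of its $2n$ literals, and let $L_V(x)$ be the $n$ literals that are true under $x$. Add two implicit transitions, a *lock* $\ell$ and a *release* $r$, and put

$$U=L_A\cup L_B\cup L_E\cup\{\ell,r\},\qquad S_0=L_A(0^n).$$

The lock switches the clauses on, and the release switches all constraints off. The machine is simulated when $\ell$ has fired and $r$ has not. No node of the minimax-BRG will be of that kind.

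Clauses are viewed as sets of literals, and we use two families of them:

- $\mathcal K_1$ contains the clauses of $F$ and the clause $\{z^0,z^1\}$ for every variable $z$.
- $\mathcal K_2$ contains $\{A_j^0,B_j^1\}$ and $\{A_j^1,B_j^0\}$ for $1\le j\le n$.

The net has three *phases*. No variable is *open* in phase 0, the variables of $B$ are open in phase 1, and those of $A$ and $E$ are open in phase 2. Variables that are not open are *closed*.

For a phase $i$ and a set $S\subseteq U$ of *spent* transitions, the table below defines an integer vector $\langle i,S\rangle$ over the places. Square brackets denote truth values.

| Place | Entry of $\langle i,S\rangle$ |
|---|---|
| $p_j$, $j=0,1,2$ | $[i=j]$ |
| $\mathrm{ready}_u$, $u\in U$ | $1-[u\in S]$ |
| $\mathrm{done}_u$, $u\in U$ | $[u\in S]$ |
| $g_z$, $z$ a variable | $1+[z\text{ open in }i]+[r\in S]-[z^0\in S]-[z^1\in S]$ |
| $h_\kappa$, $\kappa\in\mathcal K_1\cup\mathcal K_2$ | $1+[r\in S]-[\ell\in S]+\sum_{u\in\kappa}[u\in S]$ |

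The initial marking is $\langle0,S_0\rangle$. A transition $u\in U$ has no self-loops, and its incidence column is the coefficient vector of $[u\in S]$ in the table.

Each explicit transition has a source phase $i$, a target phase $i'$ and an *erased set* $Z$. Its incidence column is $\langle i',\emptyset\rangle-\langle i,Z\rangle$. Its arcs are the negative and positive parts of this column, together with a self-loop on each *tested* place. The column is zero on the tested places.

| Transition | $i\to i'$ | $Z$ | Tested places |
|---|---|---|---|
| *start* | $0\to1$ | $\emptyset$ | none |
| *clearB* | $1\to1$ | $L_B$ | $p_1$ |
| *step* | $1\to2$ | $\emptyset$ | $h_\kappa$, $\kappa\in\mathcal K_1$ |
| *clearA* | $2\to2$ | $L_A$ | $p_2$ |
| *copy* | $2\to1$ | $L_E$ | $h_\kappa$, $\kappa\in\mathcal K_2$ |
| *reset* | $1\to0$ | $U\setminus S_0$ | $\mathrm{done}_u$, $u\in S_0$ |

The following rules can be read off the tables.

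- **(R1)** The vector $\langle i,S\rangle$ is nonnegative if and only if $r\in S$ or each closed variable has at most one spent literal. We then call it *legal*.
- **(R2)** At a legal $\langle i,S\rangle$, a transition $u\in U$ is enabled if and only if $u\notin S$ and $\langle i,S\cup\{u\}\rangle$ is legal. It leads to that marking.
- **(R3)** An explicit transition is enabled at a legal $\langle i,S\rangle$ if and only if its source phase is $i$, $Z\subseteq S$, its tested places are marked, and $\langle i',S\setminus Z\rangle$ is legal. It leads to that marking.
- **(R4)** The place $h_\kappa$ is marked if and only if $r\in S$, or $\ell\notin S$, or $S\cap\kappa\ne\emptyset$.

**Definition 7.** The plants $G_1,G_2,G_3$ are obtained from this net as follows.

- $G_1$ has an additional implicit transition $a$. It takes one token from each of $p_1$ and $\mathrm{ready}_\ell$ and produces nothing. Here $T_c=T_E$, and the final markings are given by
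$$M(p_1)+M(\mathrm{done}_\ell)+M(\mathrm{ready}_r)+M(\mathrm{done}_{A_1^1})\ge4.\tag{3}$$
- $G_2$ omits *reset* and has an additional implicit transition $b$. It takes one token from each of $p_1$, $\mathrm{ready}_r$ and $\mathrm{done}_{A_1^1}$, and adds one to every $g_z$ with $z\ne A_1$. Only *start* is controllable, and the final markings are given by $M(\mathrm{done}_r)\ge1$.
- $G_3$ omits *reset* and has no additional transition. Here $T_c=T_E\cup\{r\}$, and the final markings are given by (3). □

We call $a$ and $b$ *alarms*. An alarm removes the phase token, so no explicit transition ever fires after it.

**Proposition 4.** Each of $G_1,G_2,G_3$ is 5-bounded and has an acyclic implicit sub-net. Its minimax-BRG has at most 21 nodes and can be computed from the machine in polynomial time. Each node $M_b$ has at most five outgoing arcs and satisfies $|Y_{I,\max}(M_b)|\le2$.

*Proof:* Order the implicit transitions as $r,A_1^0,A_1^1,b$, the other literals, $\ell,a$. For every place, all implicit producers precede all implicit consumers. This proves acyclicity. Each reachable marking is a vector $\langle i,S\rangle$, possibly plus the column of an alarm, so its entries are at most 5.

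Let $\mathcal S$ consist of ten sets: $S_0$, $\emptyset$, and the eight unions of $\{\ell,r\}$ with some of $L_A,L_B,L_E$. Each $S\in\mathcal S$ is legal in every phase, and satisfies $r\in S$ or $\ell\notin S$. We show that all nodes are among the 21 markings

$$\langle0,S_0\rangle,\qquad \langle1,S\rangle,\ \langle2,S\rangle\quad(S\in\mathcal S).$$

Take one such marking $\langle i,S\rangle$. Only an explicit transition $t$ with source phase $i$ can have explanations there. They contain no alarm, so they are subsets of $U\setminus S$.

Since $t$ is enabled at $\langle i,U\rangle$, the set $U\setminus S$ is its greatest explanation. It leads to $\langle i',U\setminus Z\rangle$, which is in the list. For *reset* there is no other explanation.

For any other $t$, every explanation contains $Z\setminus S$. We check that this set is itself an explanation. The variables of $Z$ are open in phase $i$, so $\langle i,S\cup Z\rangle$ is legal. The tested places are marked, by (R4). Finally, $S\setminus Z\in\mathcal S$, so the target is legal and is in the list. This describes all arcs explicitly and gives at most five per node.

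It remains to count the vectors in $Y_{I,\max}$. An implicit vector without an alarm lies below $U\setminus S$. One that contains $a$ extends to the vector that fires $a$ and all of $U\setminus(S\cup\{\ell\})$. One that contains $b$ excludes $r$, and hence $A_1^0$. Because $b$ supplies the other places $g_z$, it extends to the vector that fires $b$ and all of $U\setminus(S\cup\{r,A_1^0\})$. Each plant has at most one alarm, so there are at most two maximal vectors. ∎

A legal marking $\langle i,S\rangle$ is *locked* if $\ell\in S$ and $r\notin S$. It is *at position* $x$ if it is locked, $i\in\{0,1\}$ and $S\cap L_A=L_A(x)$. A marking at position $x$ satisfies (3) exactly when $i=1$ and $x$ is flagged.

**Lemma 3.** Let $\langle i,S\rangle$ be at position $x$.

(a) Consider a firing sequence from it that contains neither $r$ nor an alarm. Until *step* fires, the marking stays at position $x$ and spent literals of $E$ stay spent. When *step* fires, the spent literals are $L_A(x)\cup L_E(e)\cup L_B(x')$ for some move $x\xrightarrow{e}x'$. The spent literals of $B$ then stay unchanged until *copy* fires. The marking after *copy* is at position $x'$ and has no spent literal of $E$.

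(b) If $S\cap L_E\subseteq L_E(e)$ and $x\xrightarrow{e}x'$, then such a sequence exists for this move.

*Proof:* (a) Since $r$ is unspent, *reset* is disabled and all markings are locked. In phases 0 and 1, the blocks $A$ and $E$ are closed and none of their literals is erased. This gives the first claim.

When *step* fires, the same spent set is legal in phases 1 and 2. So every variable has at most one spent literal. By (R4), every clause of $\mathcal K_1$ contains a spent literal. The spent literals therefore form a complete assignment $(x,e,x')$ that satisfies $F$.

In phase 2, the block $B$ is closed and is not erased. When *copy* fires, its target is legal in phase 1, so each variable of $A$ has at most one spent literal. The clauses of $\mathcal K_2$ force these literals to be $L_A(x')$. The transition itself erases $L_E$.

(b) First fire *start* if $i=0$. Then fire the unspent literals of $L_E(e)\cup L_B$, *clearB*, the literals $L_B(x')$ and *step*. In phase 2, fire the unspent literals of $L_A\cup L_E$, *clearA*, the literals $L_A(x')$ and *copy*. Rules (R1)–(R4) allow each firing. ∎

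The phase-2 part of this sequence works from any locked phase-2 marking whose spent literals of $B$ are $L_B(x')$.

### C. Plants With Uncontrollable Implicit Transitions

**Theorem 3.** NB-E with $T_c\subseteq T_E$ is PSPACE-complete. Hardness holds for 5-bounded plants with $T_c=T_E$ whose minimax-BRG has at most 21 nodes.

*Proof:* By Theorem 1, Lemma 2(a) and Proposition 4, it suffices to show that $G_1$ has a nonblocking supervisor if and only if $0^n$ reaches a flagged position.

(only if) Take a path inside $W^*$ from $M_0$ to a final marking. It contains no alarm, since (3) requires a token in $p_1$. Every *reset* leads to $M_0$, so we may assume that the path contains none. Then it does not contain $r$ either, since $r$ is unspent at its end.

Immediately after *start*, the lock is spent. Otherwise the uncontrollable alarm $a$ would be enabled, and it would lead out of $W^*$. So this marking is at position $0^n$. Repeated use of Lemma 3(a) turns the rest of the path into moves from $0^n$ to a flagged position.

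(if) Permit *start* only when $\ell$ is spent, and permit everything else. Then $\ell$ is spent throughout phases 1 and 2, so $a$ never fires.

From any closed-loop marking, fire all unspent transitions of $U$, beginning with $r$ if it is unspent. Enter phase 1 by *start* or *copy* if necessary, spend the rest of $U$ again, and fire *reset*. This leads to $M_0$. Now fire $\ell$ and follow a path to a flagged position by Lemma 3(b). ∎

Theorem 2 applies to $G_1$ with $\nu\le42$. Thus, for these plants, 42 bits beyond the net and the graph describe the optimal supervisor, yet deciding whether it exists is PSPACE-complete. The next result shows that Theorem 2 is unlikely to extend to $T_c\subseteq T_E$.

**Theorem 4.** Every plant $G_2$ has a nonblocking supervisor. Unless PSPACE ⊆ P/poly, the size of the maximally permissive one is not bounded by any polynomial in the instance size.

*Proof:* Once $b$ has fired, $r$ is unspent and can never fire, so no final marking is reachable. As long as $b$ has not fired, the uncontrollable transition $r$ is either spent or enabled. Hence $W^*$ consists of the reachable markings at which $b$ has not fired and cannot fire in any uncontrollable sequence. In particular $M_0\in W^*$, since only *start* leaves phase 0.

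Let $\Lambda\in$ PSPACE and take the machine of Lemma 2(b). For $w\in\{0,1\}^m$, let $\sigma_w$ be the uncontrollable sequence that fires $\ell$ and then the literals $L_E(w0^{n-m})$ in order. Firing *start* after $\sigma_w$ gives a phase-1 marking at position $0^n$, from which all further firings are uncontrollable.

The alarm $b$ requires phase 1, an unspent $r$ and a spent $A_1^1$. By Lemma 3, it can eventually fire exactly when a path with first label $w0^{n-m}$ reaches a flagged position. So the maximally permissive supervisor disables *start* after $\sigma_w$ if and only if $w\in\Lambda$.

The sequence $\sigma_w$ has $n+1$ events, each depending on at most one bit of $w$. Unrolling a polynomial-size supervisor for $n+1$ events gives a polynomial-size circuit for $\Lambda\cap\{0,1\}^m$. ∎

### D. Plants With One Controllable Implicit Transition

**Theorem 5.** NB-E is EXPTIME-complete. Hardness holds for 5-bounded plants with five explicit transitions, exactly one controllable implicit transition, and a minimax-BRG with at most 21 nodes.

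*Proof:* Take a machine whose moves form no cycle. By Theorem 1, Lemma 2(c) and Proposition 4, it suffices to show that $G_3$ has a nonblocking supervisor if and only if $0^n$ lies in a winning set.

(only if) In $G_3$, the release is never erased, so it is unspent throughout $W^*$. Let $X$ be the set of positions $x$ such that $W^*$ contains a marking at position $x$ with no spent literal of $E$. Firing $\ell$ from $M_0$ shows that $0^n\in X$.

Take such a marking for an unflagged $x\in X$, and take any label $e$. Fire the uncontrollable literals $L_E(e)$. Some path inside $W^*$ then leads to a final marking. Neither a marking at position $x$ nor a phase-2 marking is final, so the path contains *copy*. By Lemma 3(a), the marking after its first *copy* witnesses some $x'\in X$ with $x\xrightarrow{e}x'$. Hence $X$ is winning.

(if) Let $X$ be a winning set that contains $0^n$. Consider the supervisor that

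- never permits $r$;
- permits *start* only when $\ell$ is spent;
- permits *step* only when the spent literals of $B$ are $L_B(x')$ for some $x'\in X$;
- permits everything else.

By Lemma 3(a), every closed-loop marking in phase 1 is at a position in $X$. Every closed-loop marking in phase 2 is locked and has spent literals $L_B(x')$ in block $B$, for some $x'\in X$.

From phase 0, the closed loop reaches phase 1 by spending $\ell$ and firing *start*. From phase 2, it does so by the phase-2 part of Lemma 3(b). At an unflagged position $x\in X$, extend the spent literals of $E$ to a label $e$, choose a move $x\xrightarrow{e}x'$ with $x'\in X$, and apply Lemma 3(b). The supervisor permits all these firings. Since the moves form no cycle, repeating this reaches a flagged position, and hence a final marking. ∎

By the time hierarchy theorem, Theorem 5 excludes a polynomial-time algorithm for NB-E without any unproved assumption. It also limits supervisors that are not required to be maximally permissive. We use the guess-and-check argument that [7] applies to reactive synthesis.

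**Corollary 1.** Unless PSPACE = EXPTIME, no polynomial in the instance size bounds the size of a smallest nonblocking supervisor for all plants $G_3$ that have one.

*Proof:* Given such a bound, enumerate all sequential circuits within it. A closed-loop state consists of a marking and the memory bits, so it has polynomial length. Nonblockingness of each closed loop can therefore be checked in polynomial space. This would place an EXPTIME-hard problem in PSPACE. ∎

**Corollary 2.** If the classical BRG replaces the minimax-BRG in the input, NB-E is EXPTIME-complete even for $T_c=T_E$ and BRGs with at most five nodes.

*Proof:* Delete the transition $r$ from $G_3$. No nonblocking supervisor lets $r$ fire, so the answer is unchanged. The least explanations in the proof of Proposition 4 do not use $r$. From $M_0$ they lead only to markings $\langle i,S_0\rangle$ and $\langle i,\emptyset\rangle$ with $i\in\{1,2\}$. The EXPTIME bound in Theorem 1 uses only the BRG. ∎

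## VI. Hard Plants With Two Minimax Basis Markings

The introductory example of [12] has one explicit transition. Its minimax-BRG [12, Fig. 3] has two nodes, a loop at each, and one arc from the initial node to the other. This graph already permits the full complexity of NB-E when many implicit transitions are controllable.

**Theorem 6.** NB-E is EXPTIME-complete for bounded deadlock-free plants with one explicit transition whose minimax-BRG is, up to labels, this graph with two nodes and three arcs.

*Proof:* Membership is given by Theorem 1. We reduce from Lemma 2(d).

*Step 1: Encoding of moves.* Take two *banks*, numbered 0 and 1, each with $2(n+1)$ *memory counters*. For $v\in\{0,1\}^{n+1}$, let $\chi_j(v)$ equal $v$ followed by its complement on bank $j$, and zero on the other bank. For a label $e$ and a bit $s$, let $Q(\mathbf m,e,s)$ state that

$$\mathbf m=\chi_j(x,s')+2\chi_{1-j}(x',s)\quad\text{and}\quad x\xrightarrow{e}x'\tag{4}$$

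for some $j,x,s',x'$. These values can be read from $\mathbf m$, so $Q$ has a polynomial-size circuit. We call $(x',s)$ the *head* of $\mathbf m$.

Write each entry of $\mathbf m$ as a sum $\alpha_u+\beta_u$ of two new Boolean variables. Express $Q$ by nonempty clauses, using auxiliary variables as in [17]. Add one further variable $f$ that occurs in no clause. The bits of $e$, together with $s$ and $f$, are the *environment variables*.

Let $J$ consist of the memory counters, with capacity $k_u=2$, and of two counters $z^0,z^1$ for each Boolean variable $z$, with capacity $k_u=1$. A vector $\mathbf c\in\mathbb N^J$ is *valid* if

$$c_{z^0}+c_{z^1}=1,\qquad \sum_{u\in\kappa}c_u\ge1,\qquad c_u+c_{\alpha_u^0}+c_{\beta_u^0}=2$$

for all variables $z$, clauses $\kappa$ and memory counters $u$, respectively. A valid vector with memory part $\mathbf m$ and environment values $e,s,f$ exists exactly when $Q(\mathbf m,e,s)$ holds. Split these conditions into *upper* constraints $\sum_{u\in\Gamma}c_u\le\theta$ and *lower* constraints $\sum_{u\in\Gamma}c_u\ge\theta$.

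*Step 2: The plant.* Let $T_I=J\cup\{r,\ell,q\}$ and $T_E=\{t\}$, and put $k=\sum_{u\in J}k_u$. The table defines $M(\mathbf y)=M_0+C_I\mathbf y$, and thereby $M_0$ and the implicit transitions, which have no self-loops.

| Place | Entry of $M(\mathbf y)$ | $Pre(\cdot,t)$ |
|---|---|---|
| $\mathrm{done}_u$, $u\in J$ | $y_u$ | $1$ |
| $\mathrm{ready}_u$, $u\in J$ | $k_u+1-y_u$ | $0$ |
| $\mathrm{ready}_u$, $u\in\{r,\ell,q\}$ | $1-y_u$ | $0$ |
| one per upper constraint | $\theta+\lvert\Gamma\rvert(1+2y_r)-\sum_{u\in\Gamma}y_u$ | $0$ |
| one per lower constraint | $\theta(1-y_\ell)+\sum_{u\in\Gamma}y_u$ | $\theta+\lvert\Gamma\rvert$ |
| one further place | $k(1-y_q)+\sum_{u\in J}y_u$ | $k+\lvert J\rvert$ |

Let $\mathbf d$ be the indicator vector of $J$. Set $Post(\cdot,t)=Pre(\cdot,t)-C_I\mathbf d$, which is nonnegative. Thus $t$ takes $M(\mathbf y)$ to $M(\mathbf y-\mathbf d)$. The order $r$, $J$, $\ell$, $q$ shows that the implicit sub-net is acyclic.

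The uncontrollable transitions are $\ell$ and the counters of the environment variables. The final markings are given by $M(\mathrm{ready}_r)+M(\mathrm{done}_{f^1})\ge3$, which means $y_r=0$ and $y_{f^1}=2$.

Let $\hat{\mathbf y}$ equal $k_u+1$ on each $u\in J$, and 1 elsewhere. Each reachable marking is $M(\mathbf y)$ for a unique $\mathbf y$ with $\mathbf 0\le\mathbf y\le\hat{\mathbf y}$, so the plant is bounded. For any integer $\mathbf y$ in this range, let $\mathbf c$ be the restriction of $\mathbf y-\mathbf d$ to $J$. The table gives two rules:

- $M(\mathbf y)\ge\mathbf 0$ if and only if $y_r=1$ or $\mathbf c$ satisfies the upper constraints.
- A marking $M(\mathbf y)$ enables $t$ if and only if $\mathbf c\ge\mathbf 0$, $\mathbf c$ satisfies the lower constraints whenever $y_\ell=1$, and $c_u=k_u$ for all $u$ whenever $y_q=1$.

*Step 3: The graph.* The set $Y(M_0,t)$ has least element $\mathbf d$ and greatest element $\hat{\mathbf y}$. They lead to $M_0$ and to $M_1=M(\hat{\mathbf y}-\mathbf d)$, respectively. At $M_1$ we have $y_q=1$, so the only explanation is $\mathbf d$, and it leads back to $M_1$. This is the required graph. Every reachable marking reaches $M(\hat{\mathbf y})$, which enables $t$, so the plant is deadlock-free.

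*Step 4: Correctness.* While $y_r=0$, the pair $(y_{z^0},y_{z^1})$ of an environment variable is limited only by having entries at most 2 and sum at most 3. Uncontrollable firings can bring it to $(2,1)$ or $(1,2)$, where it stays until $t$ fires. We then say that $z$ is *set* to 0 or 1, respectively. From a pair at most $(1,1)$, both settings are possible.

We show that a nonblocking supervisor exists if and only if a perpetual set exists.

(only if) Every marking in $W^*$ has $y_r=0$. Call $M(\mathbf y)\in W^*$ *fresh* if $y_\ell=1$ and all environment counters are at most 1. Firing $\ell$ from $M_0$ gives a fresh marking.

From a fresh $M(\mathbf y)$, set $e$ and $s$ arbitrarily and set $f=0$. The resulting marking is in $W^*$, and no final marking can occur before $t$ fires. So $t$ fires on some path inside $W^*$. Let $M(\mathbf y')$ be the marking after its first firing. This marking is fresh, $\mathbf y'\ge\mathbf y-\mathbf d$, and the restriction of $\mathbf y'$ to $J$ is valid with the chosen $e$ and $s$.

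Let $X$ contain each $x$ such that $(x,s')$, for some $s'$, is the head of a fresh marking whose restriction to $J$ is valid. By the preceding paragraph, $X\ne\emptyset$.

Take such a marking, with head $(x,s')$ on bank $j$, and take any label $e$. Repeat the argument with $s=1-s'$. The new memory part $\mathbf m'$ satisfies $\mathbf m'\ge\chi_j(x,s')$. On bank $j$ it equals $\chi_j(v)$ or $2\chi_j(v)$ for some $v$, and the inequality forces $v=(x,s')$. The second case is impossible, because the new head ends in $s\ne s'$. By (4), the new head is therefore $(x',s)$ with $x\xrightarrow{e}x'$. Since $x'\in X$, the set $X$ is perpetual.

(if) Let $X$ be perpetual. The supervisor never permits $r$ or $q$, and works in rounds that each end with $t$. A round starts with counter values $\mathbf c$. In the first round $\mathbf c=\mathbf 0$, and we choose any $x\in X$, any bit $s'$ and any bank $j$. In later rounds, $\mathbf c$ is valid with head $(x,s')$ on some bank $j$, where $x\in X$.

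The supervisor permits nothing until all environment variables are set, say to $e,s,f$. It then chooses a move $x\xrightarrow{e}x'$ with $x'\in X$, and a valid $\mathbf c'$ with these environment values and memory part (4). The entries of $\mathbf c$ that equal 2 lie in the support of $\chi_j(x,s')$, so $c_u\le c'_u+1$ for all $u$.

The supervisor permits each controllable counter $u$ until $y_u=c'_u+1$. When all have reached these values, it permits $t$. These firings are possible because $\mathbf c'$ is valid, and the next round starts with $\mathbf c'$. Thus every round can be completed. After it, $f$ can be set to 1, which gives a final marking. ∎

**Remark 1.** For deadlock-free plants, two nodes are the fewest possible unless NP = EXPTIME. Suppose that $\mathcal B_M$ has one node. If no final marking is reachable, no supervisor is nonblocking. Otherwise the plant itself is nonblocking, by Proposition 2(b) and the criterion of [12, Theorem 1]. That criterion requires each node to have a path to a node that implicitly reaches $\mathcal M_F$. So NB-E is then a single integer feasibility test. □

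## VII. Discussions

The table summarizes the results. Every lower bound in it holds for 5-bounded plants with at most 21 minimax basis markings and $\nu\le42$.

| Controllable set | NB-E | Supervisor size, when one exists |
|---|---|---|
| $T_c=T_E$ | PSPACE-complete | The maximally permissive one is polynomial in the instance and $\nu$. |
| $T_c\subseteq T_E$ | PSPACE-complete | The maximally permissive one has no polynomial bound, unless PSPACE ⊆ P/poly. |
| arbitrary | EXPTIME-complete | The smallest nonblocking one has no polynomial bound, unless PSPACE = EXPTIME. |

On the plants of Section V, verification from the given graph takes at most 21 integer programs and 42 deadlock checks. The difficulty of enforcement therefore comes neither from a large graph nor from a long list of deadlocks.

The maximal explanations nevertheless help. For $T_c=T_E$, Theorem 3 and Corollary 2 show that supplying the minimax-BRG instead of the BRG lowers the complexity from EXPTIME-complete to PSPACE-complete. Theorem 5 shows that this gain is lost if even one controllable transition is left implicit.

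These are worst-case bounds for a given partition. They do not exclude efficient synthesis for structured classes of plants.

## VIII. Conclusions and Future Work

We determined the complexity of enforcing nonblockingness in a fully observed bounded Petri net whose minimax-BRG is given. The problem is PSPACE-complete when implicit transitions are uncontrollable and EXPTIME-complete in general, in both cases already for graphs with a constant number of nodes and arcs. Compact maximally permissive supervisors are guaranteed for solvable deadlock-free instances whose explicit and controllable transitions coincide. The constructions use places that hold several tokens, so the complexity for safe nets is left open. Partial observation is a second direction.
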